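# Laplace Precision for Shuffled Indicator Vectors with $(\log 1/\delta)^{o(1)}$ Reports per User

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A mix-net pays for every report it anonymizes, so a protocol for high-dimensional data is judged by its precision and by its number of reports. Zhilyaev [1, Proposition 5.1] protects $n$ indicator vectors of dimension $d$ by adding $m$ fake vectors and flipping all bits with frequency $q$, where

$$q(n+m)\ge\frac{3\ln(4/\delta)}{(1-e^{-\epsilon/2})^2}+\frac{4}{1-e^{-\epsilon/2}}.$$

The number of reports does not depend on $d$, but every count has variance at least $12\epsilon^{-2}\ln(4/\delta)$. A trusted curator adding Laplace noise has variance $8/\epsilon^2$ for every $\delta$.

Other known protocols put the factor $\log(1/\delta)$ either in the variance or in the cost. Those of Cheu and Zhilyaev [2] and of Luo, Wang and Yi [3] send $O(1)$ reports per user and keep it in the variance. The closest work to ours, by Ghazi, Kumar, Manurangsi and Pagh [4], reaches Laplace precision by correlating the fake reports in each bin. With the refinement in [5], it uses on the order of $\log(1/\delta)/\epsilon$ fake reports per bin. For $d\ge n$, this amounts to order $\log(1/\delta)$ reports per user even after hashing into $O(\epsilon n)$ bins. Running the protocols of [6, 7] in every bin costs at least $d$ reports per user.

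We remove $\log(1/\delta)$ from the variance at a cost that is smaller than every power of $\log(1/\delta)$ for fixed $\epsilon$, and independent of $n$ and $d$. Throughout,

$$\Lambda=\epsilon^{-2}\ln(4/\delta),\qquad t=\epsilon^{-1}\ln(4/\delta).$$

The argument has the following steps.

- We represent an indicator vector by a short random block of reports. About $t$ bins draw their blocks from a common alphabet, so they can share their fake reports.

- We prove that shuffled blocks privately reveal the histogram plus discrete Laplace noise, modulo an integer. A coarse estimate, as precise as that of [1] up to a constant, removes the modulus.

- Hashing then gives the main result, **Proposition 5.2**. For every fixed $\gamma>0$, every $d$, and $n\ge\Lambda$, each count has mean squared error at most
$$\frac{8+\gamma}{\epsilon^2},$$
and the expected number of reports per user, true and fake together, is
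$$\exp\!\Big(O\big(\sqrt{\ln t}\,\ln\ln t\big)\Big)=t^{o(1)}.$$
For fixed $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, the cost of Laplace precision falls from order $\log n$ to $(\log n)^{o(1)}$.

- We give two cheaper variants for every fixed $\eta>0$. Error $O(t^\eta/\epsilon)$ needs only $(\ln t)^{O(1)}$ reports. When $\epsilon$ exceeds a constant multiple of $\ln\ln\ln(4/\delta)$, error $O(\ln^\eta(4/\delta))$ needs only $O(1)$ reports.

The main protocol sends more reports than the $1+m/n$ of [1], and unlike [1] it uses public hash functions. Its gain over [4, 5] is asymptotic, with large constants, and holds for example when $1/\epsilon$ is at most a fixed power of $\log(1/\delta)$. We do not claim that its cost is optimal.

## 2 Differential privacy and point-wise domination

User $i\in[n]$ holds a value $x_i\in[d]$, or equivalently the indicator vector $e_{x_i}$. The measurer wants the counts $f_x=|\{i:x_i=x\}|$. Each user follows the protocol and sends a multiset of reports from a finite alphabet $Y$. We identify multisets with vectors in $\mathbb N^Y$, where $\mathbb N=\{0,1,\dots\}$. The shuffler reveals their sum, called the **transcript**. Thus the measurer sees every report in full.

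**Definition.** A protocol is **$(\epsilon,\delta)$-private** if, for any two datasets differing in one user's value, their transcript laws satisfy $T(A)\le e^\epsilon T'(A)+\delta$ for every event $A$. If there are public hash functions, this must hold for every choice of them.

Independent protocols can share one shuffle by labelling their reports, and their privacy parameters then add [8, Theorem 3.16].

Unless stated otherwise, $0<\epsilon\le1$ and $0<\delta\le1/100$. In particular, $t>5$ and $\Lambda\le t^2$. Implicit constants may depend on the fixed parameters $\beta,\gamma,\eta$. We write $K(t)$ for any quantity bounded by $\exp(O(\sqrt{\ln t}\,\ln\ln t))$, and $\|X\|=(\mathbb EX^2)^{1/2}$.

For measures on $\mathbb N^Y$, the symbol $*$ denotes convolution and $\le$ denotes point-wise comparison. Convolution preserves such comparisons. If $T\le e^\epsilon T'+\rho$ for a nonnegative measure $\rho$ of mass at most $\delta$, the privacy inequality follows.

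Let $\mathrm{Geo}(a)$ give mass $(1-e^{-a})e^{-ai}$ to $i\in\mathbb N$. Its mean is at most $1/a$. The difference of two independent samples has the discrete Laplace law $\mathrm{DLap}(a)$. For $a\le1$, this law has variance at most $2/a^2$ and fourth moment $O(a^{-4})$.

**Lemma 2.1.** *Let $G$ be the law of the sum of $\mathrm{Geo}(a)$ independent samples from a law $V$. Then $G*V\le e^aG$.*

*Proof.* We have $G=(1-e^{-a})\sum_{i\ge0}e^{-ai}V^{*i}$, so $G*V=e^a(1-e^{-a})\sum_{i\ge1}e^{-ai}V^{*i}$. □

## 3 Block shuffling protocol setup

If a true report names its bin, a shortage of fake reports in that bin can expose it. The protocols of [4, 5] make this event unlikely separately in every bin. We instead spread a user's reports over a large alphabet, so that only a widespread shortage matters.

**Definition.** An **encoding** of $[d]$ with **spread** $s$, **length** $k$ and **modulus** $M$ consists of:

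- a finite alphabet $Y$ and integers $2\le p_y\le k$, where $p_y$ copies of $y$ form a **bundle** at $y$;
- a finite set $\mathcal Z$ of multisets, called **null blocks**;
- for each $x\in[d]$, two laws $V_x^+,V_x^-$ on multisets, whose samples are called **data blocks**;
- an additive map $\Phi:\mathbb N^Y\to(\mathbb Z/M\mathbb Z)^d$.

These must satisfy two conditions.

**(E1)** Every data block and null block has at most $k$ reports. The map $\Phi$ equals $\pm e_x$ on samples of $V_x^\pm$, and vanishes on null blocks and bundles.

**(E2)** For every $x$, independent samples $v^+\sim V_x^+$ and $v^-\sim V_x^-$ can be coupled with a list of at most $k$ null blocks $z_i$ so that $v^++v^-+\sum_i z_i$ is a sum of at most $k$ bundles. The number $C_y$ of these bundles at $y$ satisfies $\mathbb EC_y\le k/s$.

The **size** of the encoding is $S=|Y|+|\mathcal Z|+d$.

**Proposition 3.1.** *Fix $\eta\in(0,1)$. For every sufficiently large $s$ and every $d$, there is an encoding of $[d]$ with spread $s$, modulus $M\ge s^4$ and size $S\le\omega(d+s)$, with either of the following parameter choices:*

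*(a) $k\le K(s)$ and $\omega\le K(s)$;*

*(b) $k\le(\ln s)^{O(1)}$ and $\omega=s^\eta$.*

The proof is in Appendix B. Spread is a version of the smoothness of Katz and Trevisan [9]. Sending additive shares through an anonymous channel is due to Ishai, Kushilevitz, Ostrovsky and Sahai [10]. Hiding local decoding queries among shuffled messages appears in work on private information retrieval [10, 11].

## 4 Block shuffling protocol

Fix an encoding and parameters $a,b\in(0,1]$, and put

$$\lambda=k^2+\frac{16k^2\ln(3/\delta)}{b^2s}.\tag{4.1}$$

A user holding $x$ sends one sample of $V_x^+$. Together the users also send three kinds of fake reports, with all choices independent:

1. For each $x$ and each sign, $\mathrm{Geo}(a)$ samples of $V_x^\pm$.
2. For each $z\in\mathcal Z$, $\mathrm{Geo}(b/k)$ copies of $z$.
3. For each $y\in Y$, $\mathrm{Poi}(\lambda)$ bundles at $y$. We call these the **flood**.

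As in [4, 6], this needs no coordination. A geometric variable is a sum of $n$ independent negative binomial variables of shape $1/n$, and $\mathrm{Poi}(\lambda)$ is a sum of $n$ independent $\mathrm{Poi}(\lambda/n)$ variables. Each user draws one summand of each count.

### 4.1 Properties of the flood

A few well-spread extra bundles rarely make the observed flood much less likely.

**Lemma 4.1.** *Let $w\in\mathbb N^Y$ have independent $\mathrm{Poi}(\lambda)$ coordinates, with $\lambda\ge k^2$. Let $C\in\mathbb N^Y$ be independent of $w$, with $\sum_yC_y\le k$ and $\mathbb EC_y\le k/s$ for all $y$. Put $R(u)=\mathsf P[w+C=u]/\mathsf P[w=u]$. Then, for $\tau>0$,*

$$\mathsf P[R(w)\le1-\tau]\le\exp\!\Big(-\frac{\tau^2\lambda s}{4k^2}\Big).$$

The proof is in Appendix A. Since the exponent contains $\lambda s$, we can lower $\delta$ by increasing the spread instead of the flood at each symbol.

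### 4.2 Bounding the privacy loss

**Proposition 4.1.** *The block shuffling protocol is $(2a+2b,\delta)$-private.*

*Proof.* Let $N$ be the law of all fake reports of the first two kinds, and $F$ the law of the flood. Suppose one user's value changes from $x$ to $x'$. The other users' data blocks contribute a common convolution factor, so it suffices to compare

$$T_x=N*F*V_x^+\qquad\text{and}\qquad T_{x'}=N*F*V_{x'}^+.$$

Write $\mathbf 1_z$ for the point mass at a null block $z$. Lemma 2.1 gives

$$N*V_u^\pm\le e^aN\quad(u\in[d]),\qquad N*\mathbf 1_z\le e^{b/k}N.\tag{4.2}$$

Apply (E2) to $x'$, and let $W$ be the law of $v^++v^-+\sum_i z_i$. Condition on all these blocks and use (4.2) once for each $z_i$. Averaging, and using the independence of $v^+$ and $v^-$, gives

$$N*W\le e^b\,N*V_{x'}^+*V_{x'}^-\le e^{a+b}\,N*V_{x'}^+.\tag{4.3}$$

Next apply Lemma 4.1 to the bundle counts $C$ from (E2), with $\tau=b/2$. Since $e^{-b}\le1-b/2$, the choice (4.1) gives $\mathsf P[R(w)<e^{-b}]\le\delta/3$. At every $u$ with $R(u)\ge e^{-b}$, we have $\mathsf P[w=u]\le e^b\,\mathsf P[w+C=u]$. Converting bundle counts into multisets is additive, and it sends the law of $C$ to $W$. Hence

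$$F\le e^b\,F*W+\rho\tag{4.4}$$

for a nonnegative measure $\rho$ of mass at most $\delta/3$. Using (4.2), (4.4) and (4.3) in turn,

$$T_x\le e^aN*F\le e^{a+b}N*F*W+e^aN*\rho\le e^{2a+2b}T_{x'}+e^aN*\rho.\tag{4.5}$$

The last term has mass at most $e\delta/3<\delta$. □

### 4.3 Precision and cost

By (E1), applying $\Phi$ to the transcript gives

$$f+\xi\pmod M,\qquad \xi_1,\dots,\xi_d\ \text{ independent }\mathrm{DLap}(a).\tag{4.6}$$

Each user sends at most $k$ true reports. The expected total number of fake reports is at most

$$\frac{2dk}{a}+\frac{|\mathcal Z|k^2}{b}+|Y|k\lambda.\tag{4.7}$$

## 5 Protocols for indicator vectors

### 5.1 Coarse estimates

The modulus in (4.6) may be much smaller than $n$, so the measurer needs an approximate value of each count. We use hashed reports with uniform fake reports, a Poisson variant of the protocol of [3]. The short analysis is included for completeness.

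**Lemma 5.1.** *For all $n$ and $d$, there is an $(\epsilon,\delta)$-private protocol with one true report per user and $O(n+\Lambda)$ expected fake reports in total, each of $O(\log(d+n))$ bits. Its estimates satisfy $\mathbb E(\tilde f_x-f_x)^4=O(\Lambda^2)$. For every $u\ge1$, the error $|\tilde f_x-f_x|$ is $O(u+\sqrt{\Lambda u})$ with probability at least $1-2e^{-u}$.*

*Proof.* Let $B$ be the least power of two that is at least $\max(2,n/\Lambda)$. Take a family $\mathcal H$ of maps $[d]\to[B]$ under which any two distinct values collide with probability exactly $1/B$. Multiplication by a uniform element of a binary field of size at least $\max(d,B)$, followed by truncation, gives such a family.

A user holding $x$ privately draws $h\in\mathcal H$ and sends $(h,h(x))$. Put $\mu=48\Lambda$. Each user also sends $\mathrm{Poi}(\mu B/n)$ uniform elements of $\mathcal H\times[B]$.

Let $Q_x$ count the reports $(h,c)$ with $h(x)=c$. For privacy, consider only the fake reports and one true report for $x$. Their law has density $Q_x/\mu$ with respect to the law of the fake reports alone. The likelihood ratio between $x$ and $x'$ is therefore $Q_x/Q_{x'}$.

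The fake reports contribute $\mathrm{Poi}(\mu)$ to each of these counts. By the Chernoff bounds, with probability at least $1-\delta/2$,

$$\frac{Q_x}{Q_{x'}}\le\frac{1+(1+\epsilon/4)\mu}{(1-\epsilon/4)\mu}\le\frac{1+\epsilon/2}{1-\epsilon/4}\le e^\epsilon.$$

This proves privacy.

In the full transcript, $Q_x$ is distributed as $f_x+\mathrm{Bin}(n-f_x,1/B)+\mathrm{Poi}(\mu)$, with independent summands. Set

$$\tilde f_x=\frac{Q_x-\mu-n/B}{1-1/B}.$$

The error is at most $2|Q_x-\mathbb EQ_x|$. The variance $\sigma^2$ of $Q_x$ is at most $49\Lambda$, and its fourth central moment is at most $3\sigma^4+\sigma^2$. Bernstein's inequality gives the tail bound. □

### 5.2 Protocol for moderate dimensions

**Proposition 5.1.** *Fix $\beta\in(0,1/2]$ and $\eta\in(0,1)$. For all $n$ and $d$, there is an $(\epsilon,\delta)$-private protocol without public randomness whose estimates satisfy, on every dataset,*

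$$\hat f_x=f_x+\xi_x+\zeta_x,\qquad \xi_x\sim\mathrm{DLap}\big((1-\beta)\epsilon/2\big),\qquad\|\zeta_x\|\le\beta.$$

*The expected number of reports per user is*

$$O\Big(k+k^3\omega\,\frac{d+t}{\epsilon n}\Big),\tag{5.1}$$

*where we may take either (a) $k,\omega\le K(t)$, or (b) $k\le(\ln t)^{O(1)}$ and $\omega=O(t^\eta)$. Each report has $O(\log(d+n+t))$ bits.*

*Proof.* Use Proposition 3.1 with $s=\max(t,t_0)$, where $t_0$ is a large constant. Run the block protocol with $a=(1-\beta)\epsilon/2$, $b=\beta\epsilon/4$, and $\delta/2$ in place of $\delta$. Independently run Lemma 5.1 with parameters $(\beta\epsilon/2,\delta/2)$. The privacy parameters add up to $(\epsilon,\delta)$.

Since $s\ge t$, (4.1) gives $\lambda=O(k^2/\epsilon)$. Thus (4.7) is $O(k^3S/\epsilon)$. The coarse protocol adds $O(n+t/\epsilon)$ reports, which proves (5.1).

Let $\hat f_x$ be an integer nearest to $\tilde f_x$ among those congruent to $f_x+\xi_x$ modulo $M$. The measurer can find it from (4.6). Put

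$$\zeta_x=\hat f_x-f_x-\xi_x,\qquad U=\tilde f_x-f_x-\xi_x.$$

We always have $|\zeta_x|\le2|U|$, and $\zeta_x=0$ when $|U|<M/2$. Consequently,

$$\mathbb E\zeta_x^2\le\frac{16\,\mathbb EU^4}{M^2}=O\Big(\frac{\Lambda^2}{s^8}\Big)=O(s^{-4}).$$

This is at most $\beta^2$ when $t_0$ is large enough. □

### 5.3 Protocol for arbitrary dimensions

The cost (5.1) is $t^{o(1)}$ when $d+t=O(\epsilon n)$. To reach larger dimensions we use the count-min idea of Cormode and Muthukrishnan [12], which is also used in [2]. One table receives nearly the whole privacy budget, and three others guard against large collisions. This gives the main result.

**Proposition 5.2.** *Fix $\gamma>0$ and $\eta\in(0,1)$, and let $d$ be arbitrary. There are one-round $(\epsilon,\delta)$-private protocols, using public hash functions and reports of $O(\log n)$ bits, with the following guarantees for every dataset and every $x\in[d]$.*

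*(a) If $n\ge\Lambda$, each user sends $\exp(O(\sqrt{\ln t}\,\ln\ln t))$ reports in expectation, and*

$$\mathbb E(\hat f_x-f_x)^2\le\frac{8+\gamma}{\epsilon^2}.$$

*(b) If $n\ge t^\eta\Lambda$, each user sends $(\ln t)^{O(1)}$ reports in expectation, and $\|\hat f_x-f_x\|=O(t^\eta/\epsilon)$.*

*The error is averaged over the hash functions and the users' coins.*

*Proof.* Take a small constant $\beta\le1/2$. Put $D=\lceil\beta^{-5}\epsilon n\rceil$ in case (a), and $D=\lceil\epsilon n/t^\eta\rceil$ in case (b). Draw independent public hash functions $h_0,\dots,h_3:[d]\to[D]$, each with pairwise collision probability at most $1/D$.

For each $r$, run the corresponding case of Proposition 5.1 on the values $h_r(x_i)$. Use privacy parameters $((1-\beta)\epsilon,\delta/4)$ for $r=0$ and $(\beta\epsilon/3,\delta/4)$ for $r=1,2,3$. The combined protocol is $(\epsilon,\delta)$-private for every choice of hash functions.

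These changes of parameters alter $t$ only by constant factors. The quantity $(D+t)/(\epsilon n)$ is $O(1)$ in case (a) and $O(t^{-\eta})$ in case (b). Hence (5.1) gives the stated costs.

Fix $x$. The estimate of bin $h_r(x)$ in table $r$ is

$$Z_r=f_x+X_r+\xi_r+\zeta_r.$$

Here $X_r\ge0$ counts the users who hold other values and hash to that bin, and $\xi_r,\zeta_r$ are as in Proposition 5.1. With $A=1/(\beta^3\epsilon)$, output

$$\hat f_x=\min\{Z_0,\ Z_1+A,\ Z_2+A,\ Z_3+A\}.$$

Write $X_*=\min(X_1,X_2,X_3)$ and $G=\sum_{r=0}^3|\xi_r+\zeta_r|$. The definition of the estimate gives

$$-(G-A)_+\le\hat f_x-f_x-\xi_0-\zeta_0\le\min\{X_0,\ X_*+A+G\}.$$

Therefore

$$|\hat f_x-f_x|\le|\xi_0|+|\zeta_0|+X_*+\min(X_0,2A)+(G-A)_+.\tag{5.2}$$

Let $\nu=n/D$, so that $\mathbb EX_r\le\nu$. Independence and Markov's inequality give $\mathsf P[X_*>u]\le(\nu/u)^3$. It follows that

$$\mathbb EX_*^2\le\nu^2+\int_\nu^\infty2u(\nu/u)^3\,du=3\nu^2,\qquad \mathbb E\min(X_0,2A)^2\le2A\nu.$$

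For the last term of (5.2), use $(u-A)_+\le u^2/A$ and the fourth moments of the $\xi_r$:

$$\|(G-A)_+\|\le\frac1A\Big\|\Big(\sum_r|\xi_r|\Big)^2\Big\|+\sum_r\|\zeta_r\|\le\frac{c\beta}{\epsilon},$$

where $c$ is an absolute constant. The triangle inequality in (5.2) now yields

$$\|\hat f_x-f_x\|\le\frac{\sqrt8}{(1-\beta)^2\epsilon}+\beta+\sqrt3\,\nu+\sqrt{2A\nu}+\frac{c\beta}{\epsilon}.$$

In case (a), $\nu\le\beta^5/\epsilon$, so the right side is at most $(\sqrt8+c'\beta)/\epsilon$ for an absolute constant $c'$. Choose $\beta$ small in terms of $\gamma$. In case (b), $\nu\le t^\eta/\epsilon$, which gives the claimed bound. □

The hypotheses on $n$ were used only to bound the number and size of reports, so they can be weakened by any constant factor.

### 5.4 Protocol variants

The gain in mean squared error is compatible with the maximum error bound of [2].

**Corollary 5.1.** *For $d\ge t$, the protocol of Proposition 5.2(a) can also be made to satisfy*

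$$\max_x|\hat f_x-f_x|=O\big(\ln d+\sqrt{\Lambda\ln d}\big)$$

*with probability at least $1-1/d$, using reports of $O(\log(d+n))$ bits.*

*Proof.* Spend $(\beta\epsilon,\delta/2)$ on Lemma 5.1 over the original domain. Spend the rest on Proposition 5.2(a), with $\gamma/2$ in place of $\gamma$. For any constant $c\ge2$, there is $\alpha=O(\ln d+\sqrt{\Lambda\ln d})$ such that $\mathsf P[|\tilde f_x-f_x|>\alpha]\le d^{-c}$.

Project $\hat f_x$ onto $[\tilde f_x-\alpha,\tilde f_x+\alpha]$. With probability at least $1-1/d$, all errors are then at most $2\alpha$.

Projection increases an error by at most $(|\tilde f_x-f_x|-\alpha)_+$. By Cauchy–Schwarz, this has second moment $O(\Lambda d^{-c/2})$. Since $\Lambda\le d^2$, taking $\beta$ small and then $c$ large preserves the bound $(8+\gamma)/\epsilon^2$. □

The variance in [1] stays above $3\ln(4/\delta)$ however large $\epsilon$ is. A very slowly growing $\epsilon$ allows a polynomial improvement at constant cost.

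**Corollary 5.2.** *Fix $\eta\in(0,1)$ and put $L=\ln(4/\delta)$. There is a constant $c_\eta$ such that, if $\epsilon\ge c_\eta\ln\ln L$ and $n\ge L^{1+\eta}$, an $(\epsilon,\delta)$-private protocol with public hash functions achieves $\|\hat f_x-f_x\|=O(L^\eta)$ for every $d$, with $O(1)$ expected reports per user.*

*Proof.* Start from the protocol of Proposition 5.2(b) at privacy parameter $1$, so that $t=L$ and $D=\lceil n/L^\eta\rceil$. Use encodings with $\omega=O(L^{\eta/2})$. The expected total number of fake reports is then $O(n+k^3L^{\eta/2}(D+L))=O(n)$.

Modify each of the four block protocols as follows. For each bin $x$, add a symbol $\bar x$ with $\Phi(\bar x)=e_x$, and send $\mathrm{Geo}(a)$ fake copies of it. A user in bin $x$ sends a data block with probability $1/k$, and otherwise sends $\bar x$. This takes at most two true reports in expectation.

Let $U_x$ be the new law of the true reports, and include the new fake reports in $N$. Then $N*U_x\le e^aN$ and $V_{x'}^+\le kU_{x'}$. Thus (4.5) holds with an additional factor $k$ in front of $T_{x'}$. The total privacy parameter becomes $1+O(\ln k)=O(\ln\ln L)$.

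Each $\xi_x$ gains a summand with bounded fourth moment. The argument of Proposition 5.1 and inequality (5.2) therefore still give error $O(L^\eta)$. □

## 6 Appendix A: Lower tail of the likelihood ratio

We prove Lemma 4.1 by adapting the proof of Janson's lower tail inequality [13]. We use Harris's inequality [14]: bounded, coordinate-wise nonincreasing functions $g_1,g_2$ of independent random variables satisfy $\mathbb E[g_1g_2]\ge\mathbb Eg_1\,\mathbb Eg_2$.

*Proof of Lemma 4.1.* Write $(u)_r=u(u-1)\cdots(u-r+1)$. This function is nonnegative and nondecreasing on $\mathbb N$. The Poisson mass function gives

$$R(u)=\mathbb E_C\prod_y\frac{(u_y)_{C_y}}{\lambda^{C_y}}.$$

Hence $R$ is nondecreasing, and $\mathbb ER(w)=1$.

For $c\in\mathbb N^Y$, put $D_c(u)=R(u+c)-R(u)$. In one coordinate, Vandermonde's identity reads

$$(u+c)_r=\sum_{i=0}^r\binom ri(c)_i(u)_{r-i}.$$

It shows that $D_c$ is a nonnegative combination of products of falling factorials, so $D_c$ is also nondecreasing. Since $\mathbb E(w_y)_r=\lambda^r$, the same identity gives

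$$\mathbb E(w_y+c_y)_r\le(\lambda+c_y)^r\le\lambda^re^{c_yr/\lambda}.$$

Let $C'$ be an independent copy of $C$. We have $\langle C,C'\rangle\le k^2\le\lambda$, and $e^u-1\le2u$ on $[0,1]$. Therefore

$$\mathbb ED_C(w)\le\mathbb Ee^{\langle C,C'\rangle/\lambda}-1\le\frac2\lambda\sum_y(\mathbb EC_y)^2\le\frac{2k^2}{\lambda s}=:\chi.$$

For $\theta\ge0$, let $\psi(\theta)=\mathbb Ee^{-\theta R(w)}$. Changing measure, and then applying Harris's inequality conditionally on $C$, we obtain

$$\begin{aligned}
-\psi'(\theta)&=\mathbb E\big[R(w)e^{-\theta R(w)}\big]=\mathbb Ee^{-\theta R(w+C)}\\
&=\mathbb E\big[e^{-\theta R(w)}e^{-\theta D_C(w)}\big]\\
&\ge\psi(\theta)\,\mathbb Ee^{-\theta D_C(w)}\ge\psi(\theta)(1-\theta\chi).
\end{aligned}$$

Integration gives $\ln\psi(\theta)\le-\theta+\theta^2\chi/2$. By Markov's inequality,

$$\mathsf P[R(w)\le1-\tau]\le e^{\theta(1-\tau)}\psi(\theta)\le e^{-\theta\tau+\theta^2\chi/2}.$$

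Taking $\theta=\tau/\chi$ completes the proof. □

## 7 Appendix B: Construction of the encoding

The data blocks come from decoding a low-degree polynomial along a random line, as in Beaver and Feigenbaum [15]. Identity (7.1) below is the two-direction argument familiar from low-degree testing [16]. We also need to keep the null blocks few, because each one generates fake reports. We therefore allow them only in a small set of directions.

Fix integers $g\ge2$ and $r\ge1$, and a power of two $j$. Put

$$v=jr,\qquad \ell=rg,\qquad P=j\ell=vg,\qquad\kappa=(8P^2)^{\log_2j}.$$

We first encode the grid $\Gamma=\{0,\dots,g-1\}^v$. Divide its $v$ coordinates into $j$ **bands** of $r$ coordinates each.

### 7.1 Null blocks for one prime

Let $p\in(P,2P]$ be prime, and take the alphabet $Y_p=\mathbb F_p^v\supset\Gamma$, with bundles of size $p$. We work in its group algebra over $\mathbb F_p$. The elements are formal sums $\sum_y\alpha_y[y]$, multiplied by the rule $[y][y']=[y+y']$. An element defines a multiset by taking its coefficients in $\{0,\dots,p-1\}$. If several elements sum to zero, their multisets sum to a union of bundles.

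For $x\in\Gamma$, let $L_x$ be the Lagrange polynomial over $\mathbb F_p$ that equals $1$ at $x$, vanishes on the rest of $\Gamma$, and has degree below $g$ in each variable. Define

$$\Phi_p(\alpha)_x=\sum_y\alpha_yL_x(y).$$

Then $\Phi_p([x])=e_x$ for $x\in\Gamma$.

Write $\Delta_u=1-[u]$. A **null element** is an element $c[y]\Delta_w^\ell$, where $c\in\mathbb F_p$, $y\in Y_p$, and $w$ is supported on one band. The null blocks are the corresponding multisets. There are at most $jp^{v+r+1}$ of them, and each is supported on the points $y,y+w,\dots,y+\ell w$.

The polynomial $i\mapsto L_x(y+iw)$ has degree at most $r(g-1)<\ell$, so its $\ell$-th finite difference is zero. Hence $\Phi_p$ vanishes on null elements.

**Lemma 7.1.** *For every $u\in Y_p$, the element $\Delta_u^P$ is a sum of $\kappa$ null elements, some of which may be zero.*

*Proof.* We show by induction on $i$ that, if $u$ is supported on $2^i$ bands, then $\Delta_u^{2^i\ell}$ is a sum of $(8P^2)^i$ null elements. The case $i=0$ holds by definition.

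For the inductive step, write $u=u_1+u_2$ with each part supported on $2^{i-1}$ bands, and put $h=2^{i-1}\ell$. We have

$$\Delta_u=\Delta_{u_1}+[u_1]\Delta_{u_2}.$$

Every term in the binomial expansion of the $2h$-th power contains $\Delta_{u_1}^h$ or $\Delta_{u_2}^h$. Thus

$$\Delta_u^{2h}=\alpha_1\Delta_{u_1}^h+\alpha_2\Delta_{u_2}^h,$$

where $\alpha_1,\alpha_2$ are supported on the span of $u_1,u_2$. Each therefore has at most $p^2\le4P^2$ terms. A null element multiplied by $c[y]$ is again null, so the number of summands grows by a factor of at most $8P^2$. Taking $i=\log_2j$ proves the lemma. □

### 7.2 Data blocks and their spread

To sample a data block for $x$, draw $u\in Y_p$ uniformly and take the multiset of

$$\pm[x](1-\Delta_u^P)=\pm\sum_{i=1}^P(-1)^{i+1}\binom Pi[x+iu].$$

By Lemma 7.1, its image under $\Phi_p$ is $\pm e_x$. It contains at most $2P^2$ reports.

**Lemma 7.2.** *Independent positive and negative data blocks for $x$ can be completed, using at most $2P\kappa$ null blocks, to a sum of at most $6P^2\kappa$ bundles. The expected number of bundles at any given symbol is at most $6P^2\kappa/p^v$.*

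*Proof.* Let $u,u'$ be the two directions, and put $\sigma=\Delta_u^P$ and $\sigma'=\Delta_{u'}^P$. Then

$$[x](1-\sigma)-[x](1-\sigma')-[x](1-\sigma)\sigma'+[x](1-\sigma')\sigma=0.\tag{7.1}$$

The first two terms give the data blocks.

In the third term, expand $1-\sigma$ into its $P$ terms, and expand $\sigma'$ by Lemma 7.1 in a way that depends only on $u'$. This gives $P\kappa$ null elements. Each is supported on a list of $\ell+1$ points of the form $x+iu+y$, where $1\le i\le P$ and $y$ is a function of $u'$. Since $i\ne0$ in $\mathbb F_p$ and $u$ is independent of $u'$, every such point is uniform on $Y_p$. Treat the fourth term in the same way, with $u$ and $u'$ exchanged. The $2P$ points listed in the data blocks are also uniform.

Altogether we have listed

$$2P+2P\kappa(\ell+1)\le6P^2\kappa$$

uniformly distributed points. By (7.1), the blocks sum to a union of bundles. Each block has fewer than $p$ copies of any symbol, so the number of bundles at $y$ is at most the number of listed points equal to $y$. Both bounds follow. □

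### 7.3 Combining primes and choosing parameters

*Proof of Proposition 3.1.* Use all primes in $(P,2P]$, of which there are at most $P$, with disjoint alphabets. A data block is the union of independent data blocks, one for each prime. The Chinese remainder theorem combines the maps $\Phi_p$ into a map modulo the product $M$ of these primes. By the prime number theorem, $M\ge e^{P/2}$ for large $P$.

By Lemma 7.2 and $p^v\ge g^v$, this is an encoding of $\Gamma$ with spread $g^v$. Its length and size satisfy

$$k=6P^3\kappa,\qquad S_0\le g^v+P\big((2P)^v+j(2P)^{v+r+1}\big)\le(2P)^{v+r+3}.$$

Given $s$, take $g=\lceil s^{1/v}\rceil$. Then $s\le g^v\le2^vs$, so

$$(2P)^v\le(4v)^vs.\tag{7.2}$$

For (a), take $r=1$, and let $j=v$ be the power of two in $[\sqrt{\ln s},\,2\sqrt{\ln s})$. Then $\ln P=\Theta(\sqrt{\ln s})$. It follows that $k\le K(s)$ and $S_0\le(4v)^v(2P)^4s\le K(s)s$.

For (b), let $j$ be the power of two in $[4/\eta,\,8/\eta)$, and take

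$$r=\Big\lfloor\frac{\eta\ln s}{4j\ln\ln s}\Big\rfloor.$$

Then $g=(\ln s)^{4/\eta+o(1)}$ and $j$ is constant, so $k=(\ln s)^{O(1)}$. For large $s$ we have $4v\le\ln s$, and (7.2) gives $(2P)^v\le s^{1+\eta/4}$. Taking the $j$-th root gives $(2P)^r\le s^{\eta/2}$. Since $(2P)^3=s^{o(1)}$, we obtain $S_0\le s^{1+\eta}$.

In both cases $P/\ln s\to\infty$, so $M\ge s^4$ for large $s$.

Finally, split $[d]$ into at most $\lceil d/s\rceil$ groups of at most $g^v$ values. Give each group its own copy of the encoding, and discard the unused coordinates of $\Phi$. A value uses only the alphabet of its group, so spread, length and modulus are unchanged. The total size is at most $\lceil d/s\rceil S_0\le(S_0/s)(d+s)$. □
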